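# Provable Compositional Generalization from Thin Supports: A Sharp Threshold for Interacting Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-centric models are meant to handle all combinations of objects after seeing only a few. Existing guarantees for learning this without supervision need a full-dimensional set of combinations, and they allow at most polynomial interactions between objects. We determine how many degrees of freedom the training data must have. Suppose that $K$ objects, with $M$ latents each, interact in groups of $r<K$ through arbitrary smooth functions, which are either summed or combined by softmax masks. Then the threshold is $rM+1$, whatever the value of $K$. For a generic generator and a generic training manifold of this dimension on which every $r$-tuple of objects occurs, every autoencoder of the same architecture with zero reconstruction and consistency loss identifies the objects and generalizes to all their combinations. In dimension $rM$ or less, this fails for every generator and every training manifold. The result needs only one more observed dimension than there are latents, which is also sharp.

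## 1 Introduction

People understand new arrangements of familiar objects, and they learn to do so from a tiny part of all possible scenes (Fodor & Pylyshyn, 1988; Lake et al., 2017). Object-centric learning pursues this ability by giving each object its own *slot* in the latent code (Locatello et al., 2020). Wiedemer et al. (2024) gave the approach a theoretical basis. For objects that do not interact, they showed that an additive decoder and a consistency loss carry slot identifiability from the training scenes to unseen combinations.

Two questions remain. The first is *how few combinations are enough*. Wiedemer et al. raise the possibility that the training scenes form a low-dimensional manifold. However, their proofs differentiate identities that are known only on the training support, and their main theorem can fail on such a manifold (Sec. 2). Related guarantees explicitly assume a support with non-empty interior (Lachapelle et al., 2023; Brady et al., 2025; Matthes et al., 2026). All latents of all objects must then be free to vary separately, at least locally.

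The second question, which Wiedemer et al. name as the main direction for theory, is *how objects may interact*. The largest class known to generalize adds a polynomial in the slots to an additive generator (Brady et al., 2025; 2026). It contains neither arbitrary pairwise effects nor the softmax masks that are used to model occlusion.

In this work, we answer the two questions together. If objects with $M$ latents interact in groups of $r$, then the least dimension of a training manifold that guarantees compositional generalization is

$$d=rM+1 .$$

For example, take a hundred objects with five latents each that occlude one another through softmax masks. A 6-dimensional family of unlabeled scenes generically determines the whole 500-dimensional family, and no 5-dimensional family does. With arbitrary pairwise interactions, the threshold is 11.

We first show that reconstruction never splits an object across slots, on any training manifold and for any smooth way of composing slots (Thm. 1). We then give a condition on the support under which summed and masked decoders generalize (Thm. 2), and we show that it is generic exactly from dimension $rM+1$ on (Thm. 3). Finally, we extend the theorem of Wiedemer et al. to generic thin supports and treat arbitrary analytic compositions (Thm. 4).

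**Notation.** We write $[K]=\{1,\dots,K\}$, and $z_S=(z_k)_{k\in S}$ for a set $S$ of slots. The Jacobian of $f$ is $Df$, and $\partial_kf$ is its block for slot $k$. Smooth means $C^\infty$.

## 2 Problem Setup

The latent space is $\mathcal Z=(\mathbb R^M)^K$. Fix $1\le r<K$, and let $\mathcal S$ be the family of $r$-element subsets of $[K]$.

**Definition 1 ($r$-body model).** An *$r$-body model* is a map

$$f(z)=C\big((\varphi_S(z_S))_{S\in\mathcal S}\big)\in\mathbb R^N,$$

where the *layers* $\varphi_S:\mathbb R^{rM}\to\mathbb R^L$ are arbitrary smooth maps and the *composition* $C$ is a fixed smooth map. Its *architecture* is $(K,M,r,L,C)$. We write $\partial_SC$ for the derivative of $C$ with respect to layer $S$.

Two architectures are of particular interest.

- A *sum model*, or *$r$-body sum*, is $f(z)=\sum_S\varphi_S(z_S)$.
- In a *masked model*, each layer outputs a logit $m_S\in\mathbb R$ and a color $c_S\in\mathbb R^3$ for each of $N/3$ pixels. The value of a pixel is

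$$\frac{A(z)}{B(z)},\qquad A(z)=\sum_S e^{m_S(z_S)}c_S(z_S),\qquad B(z)=\sum_S e^{m_S(z_S)}. \tag{1}$$

For $r=1$, these are the additive decoder and the decoder of Slot Attention. For both, $\partial_SC$ has rank $N$ everywhere.

The training latents lie on a *training manifold*, given by a smooth map $\gamma:T\to\mathcal Z$ with $T=\mathbb R^d$. The learner sees only the images $f(\gamma(t))$, where the *generator* $f$ is an $r$-body model.

An *autoencoder* consists of a decoder $\hat f$, which is a model with layers $\psi_U$ and composition $\hat C$, and an encoder $\hat g$ whose *code* $w=\hat g\circ f\circ\gamma$ is smooth. We express the vanishing of the two losses of Wiedemer et al. (2024) pointwise. The autoencoder *fits* if

$$\hat f\circ w=f\circ\gamma\quad\text{on }T.$$

It is *consistent* if $\hat g\circ\hat f$ is the identity on the set $\mathcal Z'=\prod_k w_k(T)$ of recombined codes. We do not assume that $\hat f$ is injective or has full rank.

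**Definition 2 (Compositional generalization).** The *decoder generalizes* if there are a permutation $\pi$ and maps $h_k:\mathbb R^M\to\mathbb R^M$, each a diffeomorphism onto its image, such that $h(z)=(h_k(z_{\pi(k)}))_{k\in[K]}$ satisfies

$$w=h\circ\gamma\ \text{ on }T,\qquad \hat f\circ h=f\ \text{ on }\mathcal Z.$$

The autoencoder *generalizes compositionally* if, in addition, $\hat g\circ f=h$ on $\mathcal Z$.

Since the layers are arbitrary, every configuration of every interacting group has to occur in training.

**Definition 3 (Covering).** The map $\gamma$ is *$r$-covering* if $\gamma_S$ is onto for each $S\in\mathcal S$, and each $\gamma_k$ is a submersion with connected fibers.

For $r=1$, surjectivity says that the support is slot-supported in the sense of Wiedemer et al. Connected fibers play the role that convexity plays in their work.

**Definition 4 (Almost every map).** A random smooth map is *diffuse* if, at each point and for each $n$, the vector of its partial derivatives of order at most $n$ has a Lebesgue density. A statement holds for *almost every* map if it has probability one under every diffuse law. For generators, the layers are drawn independently from diffuse laws.

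Any smooth map has arbitrarily small diffuse perturbations (App. A.1). A thin support makes both parts of the learning problem harder.

**Challenge 1: Identifiability.** Take $K=2$, $M=1$, $f=\mathrm{id}$ and the diagonal support $\gamma(t)=(t,t)$. The autoencoder $\hat g(x)=(x_1,0)$, $\hat f(\hat z)=(\hat z_1,\hat z_1)$ fits and is consistent, but it stores both objects in one slot. This example satisfies the stated hypotheses of Theorems 1 and 3 of Wiedemer et al. (2024), so those theorems need an extra condition such as non-empty interior.

**Challenge 2: Generalization.** Suppose that a non-zero scalar $r$-body sum $u$ vanishes on the support. For a sum or masked model $f$ and a vector $v\ne0$, the map $f+uv$ is a different model of the same architecture. It agrees with $f$ on the support, so even the true latents would not determine the generator. This rules out every convex support with empty interior, because such a set lies in a hyperplane. A useful thin support must be curved.

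## 3 Compositional Generalization in Theory

We address the challenges in turn and then locate the threshold. All proofs are in App. A.

### 3.1 Identifiability via Generic Layers

The first result puts no condition on the support. The decoder may differ from the generator in its composition and in the number, width and interaction order of its slots.

**Theorem 1 (Objects are not split).** *Fix a smooth $\gamma$, a generator architecture, and a decoder architecture with $\hat K$ slots of dimension $\hat M$ and order $\hat r$. Assume that $\operatorname{rank}\partial_SC>\hat K\hat M$ everywhere, for each $S\in\mathcal S$. For almost every generator, every autoencoder that fits has the following property. Each non-empty open subset of $T$ contains a non-empty open set on which, for every $S\in\mathcal S$, the map $\gamma_S$ is a smooth function of $w_{\tau(S)}$ for some set $\tau(S)$ of $\hat r$ slots.*

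For $r=\hat r=1$, each object can thus be read off locally from a single slot. If $\hat M=M$ and the $\gamma_k$ are submersions, two objects can share that slot only if $\ker D\gamma_j=\ker D\gamma_k$. In other words, they must move in lockstep.

The proof cannot use derivatives transverse to the support. Instead, Sard's theorem shows that a decoder which fits a generic generator can also follow every infinitesimal change of that generator, to any finite order. If a group $S$ were split, one differential operator on $T$ would annihilate all changes available to the decoder, but not all changes of layer $S$.

### 3.2 Generalization via Free Supports

We now exclude the obstruction of Challenge 2, in its local form.

**Definition 5 (Free support).** The map $\gamma$ is *$r$-free* if, for every open $O\subseteq T$ and every scalar $r$-body sum $u$ that vanishes on $\gamma(O)$, the full gradient $Du$ also vanishes on $\gamma(O)$.

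Equivalently, no open piece of the training manifold lies in a regular level set of an $r$-body sum. Supports parametrized by a submersion are trivially free, so the next theorem also applies to open supports.

**Theorem 2 (Generalization from a free support).** *Consider the sum or the masked architecture with $N>KM$, and let $\gamma$ be $r$-covering and $r$-free. For almost every generator $f$, the following holds provided that $f$ is an injective immersion. If an autoencoder of the same architecture fits, then its decoder generalizes. If it is also consistent, then it generalizes compositionally.*

The condition $N>KM$ cannot be weakened. For $N=KM$, every invertible linear decoder, paired with its inverse, fits and is consistent. App. A.1 shows that the hypotheses on $f$ can be met for every admissible $N>KM$.

### 3.3 Putting it All Together

It remains to decide when free supports exist.

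**Theorem 3 (The threshold is $rM+1$).**

*(a) If $d\ge rM+1$, then almost every $\gamma$ is $r$-free. For each $d$ with $rM+1\le d\le KM$, there are embeddings $\gamma$ that are both $r$-covering and $r$-free.*

*(b) If $d\le rM$, then for every embedding $\gamma$ and every smooth injective $f$, there is an autoencoder that fits and is consistent but whose decoder does not generalize. It can be chosen in the sum or in the masked architecture.*

Together, Theorems 2 and 3 give the threshold announced in the introduction. The supports in (a) can be arbitrarily narrow. For $r=1$, it suffices to thicken the diagonal slightly in a single direction and then to bend it slightly.

Almost every support also works in two settings outside Theorem 2. The first is that of Wiedemer et al. (2024), whose generators are not generic. Let $I_k(z)$ be the set of non-zero rows of $\partial_kf(z)$. Following Brady et al. (2023), $f$ is *compositional* at $z$ if these sets are disjoint. It is *irreducible* at $z$ if, whenever some $I_k(z)$ is partitioned into two non-empty parts, the ranks of the corresponding two sets of rows of $Df(z)$ add up to more than the rank of their union.

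**Theorem 4 (Other generators and compositions).** *Let $d\ge rM+1$. For almost every $\gamma$, the following hold provided that $\gamma$ is $r$-covering.*

*(a) Let $r=1$, and let $f$ be **any** smooth injective immersion that is compositional and irreducible on $\mathcal Z$. Consider an autoencoder that fits, with an additive decoder that has $K$ slots of dimension $M$ and is compositional on $w(T)$. Then its decoder generalizes.*

*(b) Fix two architectures with the same $K,M,r$ and **any** compositions $C,\hat C$, where $\operatorname{rank}\partial_SC>KM$ everywhere for each $S$. For almost every generator $f$, the decoder of every autoencoder that fits generalizes, provided that $f$ is an injective immersion and $\gamma,f,w,\hat f$ are real-analytic.*

*In both cases, a consistent autoencoder generalizes compositionally.*

## 4 Compositional Generalization in Practice

**Finite data.** Exact fitting can be relaxed if the models stay uniformly smooth.

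**Corollary 5 (Vanishing empirical error).** *In the setting of Theorem 2, draw $t_1,t_2,\dots$ independently from a law with full support in $T$. Let $(\hat g_n,\hat f_n)$ be autoencoders whose mean squared reconstruction error on the first $n$ images tends to zero. Suppose that the codes $w_n$, the decoder layers, and each of their derivatives are bounded on every compact set, uniformly in $n$. Then almost surely, for every compact $T_0\subset T$,*

$$\min_\pi\ \sup_{s_1,\dots,s_K\in T_0}\ \Big\|\hat f_n\big((w_{n,k}(s_{\pi(k)}))_k\big)-f\big((\gamma_k(s_k))_k\big)\Big\|\longrightarrow0 .$$

Thus slots taken from $K$ different scenes eventually decode to the correct new scene. Some smoothness is essential. By the theorem of Kolmogorov (1957), a continuous additive decoder with $2d+1$ scalar slots can fit any continuous data on a $d$-dimensional cube, using a code that does not depend on the data.

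**Masks.** Theorem 2 shows that softmax normalization is not in itself an obstacle to generalization. Wiedemer et al. (2024) observed that a masked decoder failed to extrapolate on sprites that never overlap. There is no conflict, since that generator is not generic among masked models.

**Learned compositions.** Trainable weights inside $\hat C$ can be treated as constant outputs of one layer. Theorems 1 and 4(b) therefore cover decoders that combine their layers with a learned network, such as a Transformer with analytic activations.

## 5 Related Work

**Theoretical analyses of compositional generalization.** Our setting and the use of consistency to transfer generalization to the encoder come from Wiedemer et al. (2024), who build on Brady et al. (2023). Lachapelle et al. (2023) prove identifiability and extrapolation for additive decoders on regular closed supports. Their nonlinearity condition requires $N\ge KM+KM(M+1)/2$, and they note that masked decoders are not covered. Brady et al. (2025) allow polynomial interactions of degree at most two, again on regular closed supports. Matthes et al. (2026) prove identifiability for all degrees on open supports. These results hold under explicit conditions on the generator and finite smoothness, whereas Theorem 2 concerns almost every smooth generator. Dong & Ma (2023) and Wiedemer et al. (2023) study extrapolation when the latents are observed. To our knowledge, no earlier work gives a valid unsupervised guarantee of this kind on supports with empty interior, or a threshold for their dimension.

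**Superpositions and webs.** Our tools have classical roots. Counting Taylor coefficients to rule out superpositions goes back to Hilbert (1902). Sums of the form $\sum_i b_iG_i$ in Lemma 8 are linear superpositions in the sense of Vitushkin & Henkin (1967). For $r=M=1$, an additive function vanishing on the support is an *abelian relation* of the web formed by the fibers of the $\gamma_k$. It is classical that generic planar webs have none (Blaschke & Bol, 1938; Pereira & Pirio, 2015). Eliminating unknown functions by differentiation is Abel's method, and Hénaut (2004) studies abelian relations through systems of differential equations. Our use of "almost every" is in the spirit of Sauer et al. (1991). What we add is the recovery of the unknown maps $\gamma_k$ themselves, up to reparametrization, from unlabeled observations, together with the resulting threshold.

## 6 Discussion

**Extensions of experiments.** This paper is theoretical. It predicts a change in behavior between training dimensions $rM$ and $rM+1$, and between flat and curved supports. Our arguments use derivatives of high order and give no rates, so the amount of data needed near the threshold may be large. We also say nothing about whether gradient descent finds a fit.

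**Extensions of theory.** Our generic generators have independently drawn layers, so weight sharing in the generator and hard occlusion are not covered. Generalization is proved only when the number and width of the slots are correct. Freeness excludes local equations on the support, while Challenge 2 shows only that global ones must be excluded. The threshold concerns supports parametrized by $\mathbb R^d$, and singular supports such as a union of slot axes may behave differently.

**Conclusion.** The number of degrees of freedom needed for compositional generalization is set by the size of an interacting group, and it does not grow with the size of the scene. One degree of freedom more than a single group has is necessary and generically sufficient.

## A Definitions, Theorems, and Proofs

To *shrink* an open set is to pass to a smaller non-empty connected open set. By shrinking, we can make finitely many continuous matrix functions have constant rank. Locally defined layers are extended with cutoff functions when needed. Given a base point $t_0$, the symbol $O_n$ denotes a smooth function whose derivatives of order less than $n$ vanish at $t_0$.

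### A.1 Diffuse Maps

Let the vectors $\xi_\alpha$, indexed by multi-indices, be independent and uniform on $[-\varepsilon,\varepsilon]^b$. Define

$$\Xi(t)=e^{-|t|^2}\sum_\alpha \xi_\alpha\,\frac{t^\alpha}{\alpha!}. \tag{2}$$

This map is real-analytic. Both $\Xi$ and $D\Xi$ are bounded by a constant times $\varepsilon e^{-|t|^2/2}$.

Condition on the $\xi_\alpha$ with $|\alpha|>n$. The derivatives of $\Xi$ of order at most $n$ at any fixed point are then an invertible affine function of the remaining coefficients. Hence any smooth map plus $\Xi$ is diffuse.

For $N>KM$, the map $f^0(z)=(\arctan z,0)$, with $\arctan$ taken coordinate-wise, is a sum model. If $3$ divides $N$, it is also a masked model with zero logits. Add independent copies of (2) to its layers. In the coordinates $y=\arctan z$, which range over a cube, the resulting generator is $O(\varepsilon)$-close in $C^1$ to $y\mapsto(y,0)$. It is therefore an injective immersion for small $\varepsilon$.

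### A.2 Linearizing a Fit

**Lemma 6.** *Let $\Phi:\mathbb R^a\times\mathbb R^b\to\mathbb R^c$ be smooth. For Lebesgue-almost every $\alpha$, every $\beta$ with $\Phi(\alpha,\beta)=0$ satisfies $\operatorname{im}\partial_\alpha\Phi\subseteq\operatorname{im}\partial_\beta\Phi$ at $(\alpha,\beta)$.*

*Proof.* For $I\subseteq[c]$, let $W_I$ be the set where $\Phi_I=0$ and $D\Phi_I$ is surjective. It is a smooth manifold.

Consider a zero of $\Phi$ at which the inclusion fails, and let $I$ index a basis of the rows of $D\Phi$ there. This point lies in $W_I$, with tangent space $\ker D\Phi_I=\ker D\Phi$. Since the inclusion fails, this tangent space does not project onto $\mathbb R^a$. So $\alpha$ is a critical value of the projection $W_I\to\mathbb R^a$. There are finitely many sets $I$, and Sard's theorem applies to each. ∎

**Lemma 7 (Linearization).** *Fix $\gamma$ and two architectures. For almost every generator, the following holds. Let $t_0\in\mathbb Q^d$, and let a decoder $\hat f$ and a smooth map $w$ satisfy $\hat f\circ w=f\circ\gamma$ near $t_0$. For every $S\in\mathcal S$, $v\in\mathbb R^L$, polynomial $F$ on $\mathbb R^{rM}$ and $n\ge1$, there are polynomial maps $\delta w$ and $\delta\psi_U$ such that*

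$$F(\gamma_S)\,\partial_SC\,v=D\hat f(w)\,\delta w+\sum_U\partial_U\hat C\;\delta\psi_U(w_U)+O_n. \tag{3}$$

*Here $\partial_SC$ and $\partial_U\hat C$ are evaluated at the layer outputs belonging to $\gamma(t)$ and $w(t)$. If the architectures agree and $w=\gamma$ near $t_0$, one can take $\delta w=0$.*

*Proof.* Fix $t_0$ and $n$. Let $\alpha$ list the Taylor coefficients up to degree $n$ of all layers $\varphi_S$ at the points $\gamma_S(t_0)$. Let $\beta$ list the coefficients of polynomial maps $w$ and $\psi_U$ of degree at most $n$. Let $\Phi(\alpha,\beta)$ be the Taylor polynomial of degree $n$ of $f\circ\gamma-\hat f\circ w$ at $t_0$. The map $\Phi$ is smooth. Since $\alpha$ has a density, it almost surely avoids the null set of Lemma 6.

Given any smooth fit near $t_0$, replacing $w$ and the $\psi_U$ by their Taylor polynomials gives a zero of $\Phi$. Apply Lemma 6 to the variation of $\alpha$ induced by adding $Fv$ to $\varphi_S$. This gives (3) with $w$ and all layers replaced by their Taylor polynomials. At most first derivatives of these maps appear in (3), so restoring them changes it only by $O_n$.

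For the last claim, repeat the argument with $w$ fixed at $\gamma$ and omitted from $\beta$. Finally, there are only countably many pairs $(t_0,n)$. ∎

### A.3 An Obstruction to Superposition

**Lemma 8.** *Near $t_0$, let $y$ be a smooth map to $\mathbb R^e$, let $a,b_1,\dots,b_q$ be smooth functions, and let $X_1,\dots,X_q$ be smooth vector fields. Assume that $a(t_0)\neq0$ and that $Dy\,X_i\ne0$ at $t_0$ for each $i$. Then there are a polynomial $F$ and an integer $n$ for which*

$$a\,F(y)=\sum_{i=1}^q b_iG_i+O_n$$

*has no solution in smooth functions $G_i$ with $X_iG_i=0$.*

*Proof.* Dividing by $a$, we may assume $a=1$. Choose a linear form $\ell$ such that $x=\ell(y-y(t_0))$ satisfies $X_ix\ne0$ at $t_0$ for every $i$. Complete $x$ to coordinates $(x,x')$ centered at $t_0$. After rescaling, $X_i=\partial_x-Y_i$, where $Y_i$ differentiates only in $x'$.

Pass to Taylor series at $t_0$. Let $\mathcal R=\mathbb R[[x,x']]$, and let $\mathcal A$ be the ring of differential operators in $\partial_{x'}$ with coefficients in $\mathcal R$. Filtered by order, $\mathcal A$ has as its associated graded ring a polynomial ring over the Noetherian ring $\mathcal R$. Hence $\mathcal A$ is left Noetherian.

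Define elements of $\mathcal A$ by

$$P_{0,i}=b_i,\qquad P_{k+1,i}=[\partial_x,P_{k,i}]+P_{k,i}Y_i .$$

By induction, $\partial_x^k(b_iG)=P_{k,i}G$ whenever $X_iG=0$. The vectors $P_k=(P_{k,i})_i$ generate an ascending chain of left submodules of $\mathcal A^q$, which must stabilize. So $P_m=\sum_{k<m}E_kP_k$ for some $m\geq1$ and some $E_k\in\mathcal A$. The operator

$$Q=\partial_x^m-\sum_{k<m}E_k\partial_x^k$$

then annihilates every sum $\sum_ib_iG_i$ with $X_iG_i=0$.

Suppose that the lemma fails. Each power $x^j$ is a polynomial in $y$, so $Qx^j=Q(O_n)$ for every $n$. Since $Q$ has finite order, it follows that $Qx^j=0$ for all $j\ge0$.

On functions of $x$ alone, $Q$ acts as $\sum_{k\le m}c_k\partial_x^k$, with $c_k\in\mathcal R$ and $c_m=1$. Let $j$ be the least index with $c_j\ne0$. Then $Qx^j=j!\,c_j\ne0$, a contradiction. ∎

### A.4 Proof of Theorem 1

Take a generator for which Lemma 7 holds, and take any fit. Shrink the given open set to a set $O$ on which $D\hat f(w)$ and all $Dw_U$ have constant rank. Fix $t_0\in O\cap\mathbb Q^d$ and $S\in\mathcal S$. We claim that

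$$\ker Dw_U(t_0)\subseteq\ker D\gamma_S(t_0)\quad\text{for some set $U$ of $\hat r$ slots}. \tag{4}$$

Suppose not. By constant rank, each $U$ then has a smooth vector field $X_U$ with $Dw_UX_U=0$ near $t_0$ and $D\gamma_SX_U\neq0$ at $t_0$.

Since $\operatorname{rank}\partial_SC>\hat K\hat M\ge\operatorname{rank}D\hat f$, there is a vector $v$ with $\partial_SC\,v\notin\operatorname{im}D\hat f(w)$ at $t_0$. By constant rank, there is a smooth row vector $\nu(t)$ such that $\nu D\hat f(w)=0$ near $t_0$ and $a=\nu\,\partial_SC\,v$ is non-zero at $t_0$. Multiplying (3) by $\nu$ gives, for all $F$ and $n$,

$$a\,F(\gamma_S)=\sum_U\sum_i(\nu\,\partial_U\hat C)_i\;\delta\psi_{U,i}(w_U)+O_n .$$

The coefficients $(\nu\,\partial_U\hat C)_i$ do not depend on $F$ or $n$, and $X_U$ annihilates $\delta\psi_{U,i}(w_U)$. This contradicts Lemma 8 and proves (4).

For each assignment $\tau$, consider the set of $t\in O$ where $\ker Dw_{\tau(S)}\subseteq\ker D\gamma_S$ for all $S$. By constant rank, it is closed in $O$. These finitely many sets cover $O\cap\mathbb Q^d$, hence $O$, so one of them has an interior point. Near that point, the constant rank theorem expresses each $\gamma_S$ as a smooth function of $w_{\tau(S)}$. ∎

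### A.5 From Local to Global

**Lemma 9.** *Let $\gamma$ be $r$-covering and $r$-free. An $r$-body sum $u$ that vanishes on $\gamma(T)$ vanishes on $\mathcal Z$.*

*Proof.* Partial derivatives of $r$-body sums are $r$-body sums. By freeness and induction, all derivatives of $u$ vanish on $\gamma(T)$.

For $J\subseteq[K]$, let $\partial^J$ denote any mixed derivative that takes exactly one coordinate from each slot in $J$. We have $\partial^Ju=0$ on $\mathcal Z$ whenever $|J|=r+1$. Suppose that this holds for all sets of size $j+1$, where $j\le r$, and let $|J|=j$. Then $\partial^Ju$ depends only on $z_J$. It vanishes on $\gamma(T)$, and $\gamma_J$ is onto, so it vanishes everywhere. Descending to $j=0$ gives $u=0$. ∎

**Lemma 10.** *Let $f$ be an immersion, let $\gamma$ be $r$-covering, and let $\hat f$ have $K$ slots of dimension $M$. Suppose that at each point of a dense subset of $T$ there is a permutation $\pi$ with*

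$$\partial_k\hat f(w)\,Dw_k=\partial_{\pi(k)}f(\gamma)\,D\gamma_{\pi(k)}\qquad\text{for all }k. \tag{5}$$

*Then there are a single permutation $\pi$ and local diffeomorphisms $h_k:\mathbb R^M\to\mathbb R^M$ with $w_k=h_k\circ\gamma_{\pi(k)}$ on $T$.*

*Proof.* Let $T_\pi$ be the closed set where (5) holds for $\pi$. These finitely many sets cover a dense set, so they cover $T$.

The right side of (5) has image $\operatorname{im}\partial_{\pi(k)}f(\gamma)$. The $K$ spaces $\operatorname{im}\partial_jf(\gamma)$ have dimension $M$ and are distinct, because $f$ is an immersion. So the left side determines $\pi(k)$, and the sets $T_\pi$ are disjoint. Since $T$ is connected, $T=T_\pi$ for one $\pi$.

By (5), $Dw_k$ has rank $M$ and $\partial_k\hat f(w)$ is injective. Hence $\ker Dw_k=\ker D\gamma_{\pi(k)}$, and $w_k$ is constant on the connected fibers of the surjective submersion $\gamma_{\pi(k)}$. It therefore factors as $h_k\circ\gamma_{\pi(k)}$, with $h_k$ smooth and of rank $M$. ∎

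We will use the following conclusion three times. Suppose that the map $h$ of Lemma 10 satisfies $\hat f\circ h=f$ on $\mathcal Z$, and that $f$ is injective. Then $h$ is injective, so each $h_k$ is a diffeomorphism onto its image and the decoder generalizes. Moreover, $\mathcal Z'=h(\mathcal Z)$, so consistency gives

$$\hat g\circ f=\hat g\circ\hat f\circ h=h\quad\text{on }\mathcal Z. \tag{6}$$

### A.6 Proof of Theorem 2

Take a generator for which Theorem 1 and Lemma 7 hold, and take any fit. Let $O\subseteq T$ be an arbitrary non-empty open set.

**Step 1: Local identification.** Shrink $O$ so that $D\gamma_J$ has constant rank for every $J\subseteq[K]$.

Each $D\gamma_S$ with $S\in\mathcal S$ has rank $rM$. Otherwise, $\gamma_S(O)$ would lie locally in a regular level set of a function of $z_S$, contrary to freeness.

The kernels $\ker D\gamma_S$ are pairwise distinct at each point. To see this, suppose that they agree for $S\ne U$ at some point. Then $D\gamma_{S\cup U}$ has rank $rM$ throughout $O$. Locally on the support, a coordinate of some $z_j$ with $j\in U\setminus S$ is then a smooth function of $z_S$. The difference of the two is an $r$-body sum with non-zero gradient, again contrary to freeness.

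Shrink $O$ to a set given by Theorem 1. Then $\ker Dw_{\tau(S)}\subseteq\ker D\gamma_S$, and equality holds because $\operatorname{rank}Dw_{\tau(S)}\le rM$. Since the kernels are distinct, $\tau$ is a bijection of $\mathcal S$. After shrinking, $w_{\tau(S)}=H_S\circ\gamma_S$ for local diffeomorphisms $H_S$.

Fix $k$, and put $\mathcal S_k=\{S:k\in\tau(S)\}$. This family has $\binom{K-1}{r-1}$ members. For $S\in\mathcal S_k$, let $H_{S,k}$ be the block of $H_S$ that produces $w_k$, viewed as a function on $\mathcal Z$. The difference of any two such functions is an $r$-body sum that vanishes on $\gamma(O)$. By freeness, the matrices $DH_{S,k}(\gamma(t))$ coincide for all $S\in\mathcal S_k$. Their common value has rank $M$.

If its block for slot $j$ is non-zero, then $j$ belongs to every $S\in\mathcal S_k$. By counting, $\mathcal S_k=\{S\in\mathcal S:j\in S\}$. Since $r<K$, this family determines $j$. So there is exactly one such slot $j=\pi(k)$, and it does not depend on $t$. Distinct $k$ give distinct families $\mathcal S_k$, so $\pi$ is a permutation.

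Thus $Dw_k$ is an invertible matrix times $D\gamma_{\pi(k)}$. After shrinking, $w=h\circ\gamma$ on $O$, where $h(z)=(h_k(z_{\pi(k)}))_k$ and the $h_k$ are locally defined diffeomorphisms. This step used only Theorem 1 and freeness.

**Step 2: First-order agreement.** Put $\tilde f=\hat f\circ h$. After relabeling its layers, $\tilde f$ is a model of the same architecture, and $\tilde f=f$ on $\gamma(O)$. We show that

$$D\tilde f=Df\quad\text{on }\gamma(O). \tag{7}$$

For sum models, this is freeness applied to the coordinates of $\tilde f-f$.

For masked models, fix a pixel, and write its values under $f$ and $\tilde f$ as $A/B$ and $\tilde A/\tilde B$, as in (1). Put

$$\lambda=(\tilde B/B)\circ\gamma,\qquad \mu=(A/B)\circ\gamma .$$

We claim that $X\lambda=0$ for every $S\in\mathcal S$ and every smooth local vector field $X$ with $D\gamma_SX=0$.

Suppose not. Pass to an open set on which $X\lambda$ never vanishes and $X\mu$ vanishes either everywhere or nowhere. Choose a rational point $t_0$ in this set. Since $X\mu$ takes values in $\mathbb R^3$, there is a smooth non-vanishing row vector $\nu$ near $t_0$ with $\nu\,X\mu=0$. Choose $v\in\mathbb R^3$ with $\nu(t_0)v\ne0$.

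Apply Lemma 7 to the fit $\tilde f\circ\gamma=f\circ\gamma$, with $\delta w=0$, varying the color $c_S$ of our pixel in direction $v$. The variation of $\tilde A/\tilde B$ along $\gamma$ is $(\delta\tilde A-\mu\,\delta\tilde B)/\tilde B$, where $\delta\tilde A$ and $\delta\tilde B$ are $r$-body sums. Multiplying (3) by $\tilde B$ therefore gives

$$\lambda\,e^{m_S(\gamma_S)}F(\gamma_S)\,v=\sum_{U\in\mathcal S}\big(\alpha_U(\gamma_U)-\beta_U(\gamma_U)\,\mu\big)+O_n$$

for some smooth $\alpha_U$ and $\beta_U$. Apply $X$, and then multiply by $\nu$. The term with $U=S$ disappears, because $X$ annihilates functions of $\gamma_S$ and $\nu X\mu=0$. By the chain rule, what remains is

$$(X\lambda)\,e^{m_S(\gamma_S)}(\nu v)\,F(\gamma_S)=\sum_{U\ne S}\sum_i b_{U,i}\,G_{U,i}(\gamma_U)+O_{n-1}.$$

The finitely many coefficients $b_{U,i}$ are built from $\nu$, $\mu$ and $X\gamma_U$, and they do not depend on $F$ or $n$. By Step 1, each $U\ne S$ has a smooth vector field $X_U$ with $D\gamma_UX_U=0$ and with $D\gamma_SX_U\ne0$ at $t_0$. This contradicts Lemma 8 and proves the claim.

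By the claim, locally $\lambda=\Lambda_S\circ\gamma_S$ for every $S$. View the $\Lambda_S$ as functions on $\mathcal Z$. Their differences vanish on the support, so by freeness their gradients agree there. The common gradient can involve only slots in $\bigcap_{S\in\mathcal S}S=\varnothing$. Hence $\lambda$ is constant on $O$.

Now $\tilde A-\lambda A$ and $\tilde B-\lambda B$ are $r$-body sums that vanish on $\gamma(O)$. By freeness, their gradients vanish there too, which gives (7).

**Step 3: Global agreement.** The block of (7) for slot $\pi(k)$ reads $\partial_k\hat f(w)\,Dh_k=\partial_{\pi(k)}f(\gamma)$. Multiplying by $D\gamma_{\pi(k)}$ gives (5) on $O$. Since the initial open set was arbitrary, Lemma 10 applies and gives a global map $h$ with $w=h\circ\gamma$.

For sum models, $\hat f\circ h-f$ is an $r$-body sum that vanishes on $\gamma(T)$. By Lemma 9, it vanishes on $\mathcal Z$.

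For masked models, fix a pixel. The function $\lambda$ is the decoder's normalizer at $w(t)$ divided by the generator's normalizer at $\gamma(t)$, so it is smooth and positive on all of $T$. By Step 2, its derivative vanishes on a dense set, so it is constant. Define $\tilde A$ and $\tilde B$ using the global map $h$. Lemma 9 gives $\tilde A=\lambda A$ and $\tilde B=\lambda B$ on $\mathcal Z$.

In both cases $\hat f\circ h=f$ on $\mathcal Z$. The argument leading to (6) completes the proof. ∎

### A.7 Proof of Theorem 3

**Lemma 11 (Tangency).** *Let $d>rM$, and fix two architectures with parameters $K,M,r$ and a common output dimension. For almost every $\gamma$, the following holds for all models $f,\hat f$ of these architectures and all smooth $w$. If $t_0\in\mathbb Q^d$, and if $\hat f\circ w=f\circ\gamma$ and $D\hat f(w)$ has constant rank near $t_0$, then*

$$\operatorname{im}Df(\gamma(t_0))\subseteq\operatorname{im}D\hat f(w(t_0)).$$

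*Proof.* Argue as in Lemma 7, with different roles for the variables. Now $\alpha$ lists the Taylor coefficients of $\gamma$ at $t_0$ up to degree $n$. The vector $\beta$ lists the coefficients of $w$ and of the layers of both models, all taken to be polynomials of degree at most $n$.

For almost every $\gamma$, Lemma 6 then gives the following for every $n$. Each polynomial $\delta\gamma$ of degree at most $n$ satisfies

$$Df(\gamma)\,\delta\gamma=D\hat f(w)\,\delta w+\mathcal L(\delta\varphi,\delta\psi)+O_n$$

for some $\delta w,\delta\varphi,\delta\psi$. Here $\mathcal L$ is a linear map that does not depend on $\delta\gamma$. Its argument is a fixed number of polynomials of degree at most $n$ in $rM$ variables, so its domain has dimension $O(n^{rM})$.

If the inclusion fails, there is a smooth row vector $\nu$ with $\nu D\hat f(w)=0$ near $t_0$ and $\nu Df(\gamma)\ne0$ at $t_0$. As $\delta\gamma$ varies, $\nu Df(\gamma)\delta\gamma$ attains every Taylor polynomial of degree less than $n$ in $d$ variables. All of these must lie in the image of $\nu\mathcal L$, modulo $O_n$. So $\binom{n-1+d}{d}=O(n^{rM})$, which is false for $d>rM$. ∎

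**Part (a).** Let $u$ be a scalar $r$-body sum that vanishes on $\gamma(O)$. Apply Lemma 11 to the sum models $f(z)=(z,0)$ and $\hat f(z)=(z,u(z))$, with $w=\gamma$. The inclusion says that $Du(\gamma(t_0))=0$ at each rational $t_0\in O$. By continuity, $Du$ vanishes on $\gamma(O)$. So almost every $\gamma$ is $r$-free.

For existence, write a point of $T$ as $(p,s)$, with $p=(p_0,\dots,p_{r-1})\in(\mathbb R^M)^r$ and $s\in\mathbb R^{d-rM}$. Define $(Vp)_k=\sum_{i=0}^{r-1}k^ip_i$. Choose a linear map $W$ such that $\gamma^0(p,s)=Vp+Ws$ is injective, which is possible since $d\le KM$. By Vandermonde's determinant, $(p,s)\mapsto(\gamma^0_S(p,s),s)$ is a linear isomorphism for each $S\in\mathcal S$.

Put $\gamma=\gamma^0+\Xi$, with $\Xi$ as in (2). For small $\varepsilon$, the perturbation has a small Lipschitz constant. Then $\gamma$ is an embedding, and each $(\gamma_S,s)$ is a diffeomorphism of $\mathbb R^d$. Hence $\gamma$ is $r$-covering. It is diffuse, so it is almost surely $r$-free. Both properties persist when $s$ is restricted to an arbitrarily small open ball.

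**Part (b).** Since $f\circ\gamma$ is injective, we can define an encoder on the training images by $\hat g(f(\gamma(t)))=(t,0)$. This stores $t$ in the first $r$ slots. Define

$$\hat f(\hat z)=f\big(\gamma(\text{first $d$ coordinates of }\hat z)\big).$$

This is a sum model with a single non-zero layer. It is also a masked model: set all logits to zero and multiply that layer by $|\mathcal S|$.

The autoencoder fits. It is consistent because $\mathcal Z'=\mathbb R^d\times\{0\}$. The image of $\hat f$ is $f(\gamma(T))$, which is a proper subset of $f(\mathcal Z)$ since $d<KM$. So no map $h$ satisfies $\hat f\circ h=f$. ∎

### A.8 Proof of Theorem 4

By Theorem 3(a), we may assume that $\gamma$ is $r$-free.

**Part (a).** A $C^2$ compositional map on $\mathcal Z$ is additive (Lachapelle et al., 2023, App. A.3; Wiedemer et al., 2024, App. A.7). So $f$ and $\hat f$ are both sum models.

The rank of $D\hat f(w)$ is locally constant on a dense open set. At each rational point of that set, Lemma 11 gives $\operatorname{im}Df\subseteq\operatorname{im}D\hat f$. Both matrices have $KM$ columns and $Df$ is injective, so $D\hat f=Df\,\Gamma$ for an invertible matrix $\Gamma$. Differentiating the fit gives $D\gamma=\Gamma Dw$.

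We now use the rank argument of Brady et al. (2023). Corresponding sets of rows of $Df$ and $D\hat f$ have equal rank. Let $\hat I_k$ be the set of non-zero rows of $\partial_k\hat f$. The sets $\hat I_k$ are disjoint and cover each $I_j$. If $I_j$ met both $\hat I_k$ and its complement, the two resulting sets of rows of $D\hat f$ would be supported on disjoint blocks. Their ranks would add up exactly, contradicting irreducibility. So $I_j\subseteq\hat I_k$ for some $k$.

The rows $I_j$ of $Df$ span all row vectors supported on slot $j$. Hence block row $j$ of $\Gamma$ is supported on slot $k$. Since $\Gamma$ is invertible, it has exactly one non-zero block in each block row and block column. Together with $D\hat f=Df\,\Gamma$ and $D\gamma=\Gamma Dw$, this gives (5).

Lemma 10 provides a global map $h$. Lemma 9 gives $\hat f\circ h=f$, and the argument leading to (6) concludes.

**Part (b).** Step 1 of App. A.6 shows that every non-empty open set contains an open set $O$ on which $w=h\circ\gamma$, for a locally defined slot-wise map $h$.

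Let $u$ be a partial derivative, of any order including zero, of a coordinate of $\hat f\circ h-f$. By the chain rule, $u(z)=\Psi((\chi_S(z_S))_S)$. Here $\chi_S$ collects finitely many derivatives of the layers of $f$ and of $\hat f\circ h$. The smooth function $\Psi$ belongs to a countable list determined by $C$ and $\hat C$ alone.

Thus $z\mapsto(z,u(z))$ is an $r$-body model with one of countably many fixed architectures. We may assume that Lemma 11 holds for each of them, paired with the sum model $z\mapsto(z,0)$. As in the proof of Theorem 3(a), if $u$ vanishes on $\gamma(O)$, then so does $Du$. By induction, all derivatives of $\hat f\circ h-f$ vanish on $\gamma(O)$.

The first derivatives give (5), so Lemma 10 provides a global map $h$. It agrees with each local one near $\gamma(O)$, because the maps $\gamma_k$ are open. It is analytic, because $w$ is analytic and each $\gamma_k$ has analytic local sections. So $\hat f\circ h-f$ is analytic on $\mathcal Z$ and has zero Taylor series at some point. It therefore vanishes identically, and the argument leading to (6) concludes. ∎

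### A.9 Proof of Corollary 5

Almost surely, the empirical measures of the $t_i$ converge weakly to their law. Fix such a sample.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the codes and layers converge locally uniformly, with all derivatives. Let $w$ and $\hat f$ be the smooth limits. The squared reconstruction errors $e_n$ converge locally uniformly to $e=\|\hat f\circ w-f\circ\gamma\|^2$. For every continuous, compactly supported $\chi:T\to[0,1]$, we have along this subsequence

$$\mathbb E[\chi e]=\lim_n\frac1n\sum_{i\le n}\chi(t_i)\,e_n(t_i)=0 .$$

Since the law has full support, $e=0$.

The proof of decoder generalization in Theorem 2 uses only a smooth pair $(w,\hat f)$ with $\hat f\circ w=f\circ\gamma$. So $w=h\circ\gamma$ and $\hat f\circ h=f$ for a slot-wise map $h$ with some permutation $\pi$. For $z=(\gamma_k(s_k))_k$, we have $(w_k(s_{\pi(k)}))_k=h(z)$. By locally uniform convergence, the quantity in the corollary tends to zero along the subsequence. Every subsequence has such a further subsequence, so the whole sequence tends to zero. ∎
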